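# Robust Learning over Multiple Domains from Any Single-Domain Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much more data it takes to perform well on the worst of $K$ domains than on a single domain. Near-optimal answers are known for model classes that enjoy uniform convergence or admit an online learner. Without such structure, the standard reduction multiplies the sample size by roughly $\epsilon^{-2}$. We prove that a factor of $\log K$ suffices for every bounded loss and every model class, convex or not. Any proper, distribution-free learner with expected excess risk $\epsilon$ from $m$ examples can be converted, as a black box, into a robust learner with worst-domain excess risk $O(\epsilon)$ from $O(m\log K)+\tilde O(K/\epsilon^2)$ examples. The main step shows that bagging any such learner gives leave-one-out regret $O(\epsilon)$ on every data set whose size is at least a constant multiple of $m+1/\epsilon$. It also follows that, on one domain, confidence $1-\delta$ always costs only an additive $O(\epsilon^{-2}\log(1/\delta))$ examples. The factor $\log K$ is optimal. If the learner is accurate only on mixtures of the domains, the factor can rise to $\Omega(K/\log K)$.

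## 1 Introduction

A model offered as a shared service receives inputs from many populations, and it is judged by the population that it serves worst. Qian et al. (2019) formulated this as a game between the model and an adversarial distribution over $K$ domains. The game is now widely studied as group distributionally robust optimization or multi-distribution learning. A basic question is what this robustness costs when we already know how to learn on one domain.

The general-purpose answer is the reduction of Chen et al. (2017). It reweights the domains $O(\epsilon^{-2}\log K)$ times and retrains after each change. The weights depend on the earlier training data, so a generic learner's guarantee applies only if every retraining receives new examples. A learner that needs $m$ examples then becomes a robust learner that needs about $m/\epsilon^2$.

This loss has been removed for online-learnable classes (Haghtalab, Jordan, and Zhao 2022) and for VC and Rademacher classes (Zhang et al. 2024). However, learnability implies neither property. Convex Lipschitz losses in a Hilbert space lack uniform convergence (Shalev-Shwartz et al. 2010), halfspaces are not online learnable, and the average of these two losses has both defects.

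We show that learnability alone is enough. Our algorithm stores examples, retrains on bootstrap resamples of them, and slows down any domain weight that is about to set a new record. It uses the model class only through the given learner and through loss evaluations. To our knowledge, this is the first reduction with polylogarithmic overhead for general learning problems. Table 1 compares the results.

**Table 1.** Examples needed for worst-domain excess risk $O(\epsilon)$, omitting an additive $\tilde O(K/\epsilon^2)$. Here $m$ is the single-domain sample size.

| Assumption | Examples | Source |
|---|---|---|
| Finite class of $H$ models | $O(\epsilon^{-2}\log H)$ | Haghtalab et al. 2022 |
| VC dimension $d$ | $\tilde O(d/\epsilon^2)$ | Zhang et al. 2024 |
| A learner exists | $\tilde O(m/\epsilon^2)$ | Chen et al. 2017, with fresh data |
| A learner exists (Definition 1) | $O(m\log K)$, tight | Theorems 1 and 3 |
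| Learner accurate only on mixtures, $K\le 2/\epsilon$ | $\Omega(mK/\log K)$ | Theorem 4 |

## 2 Related Work

Qian et al. (2019) alternate stochastic gradient steps with multiplicative updates and obtain stationarity guarantees for non-convex models. The statistical study of the problem began with realizable classification (Blum et al. 2017; Chen, Zhang, and Zhou 2018; Nguyen and Zakynthinou 2018). Awasthi, Haghtalab, and Zhao (2023) posed the agnostic VC case, which Peng (2024) solved up to subpolynomial factors and Zhang et al. (2024) up to polylogarithmic ones.

The last work is the closest to ours. We take from it the idea of reusing stored examples and paying for $\sum_k\max_t p_{t,k}$, the sum of the largest weights ever given to the domains. Its bound on this sum is $O(\log^8(K/(\epsilon\delta)))$; see also Haghtalab, Montasser, and Qiao (2025). It justifies reuse by uniform convergence, which is unavailable here.

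For general learning problems, Shalev-Shwartz et al. (2010) used subsampling to turn any learner into a stable one, with a polynomial increase in the sample size. Their confidence boosting multiplies the sample size by $\log(1/\delta)$. Aden-Ali et al. (2023) derived high-probability bounds from worst-case leave-one-out bounds. Dughmi, Kalayci, and York (2025) extended this to agnostic learning, and our Lemma 3 follows their argument.

The known passage in the other direction, from a learner to a leave-one-out bound, loses a factor $1/\epsilon$ (Asilis et al. 2024). Dughmi et al. removed this factor for binary classification and asked whether that is possible more broadly. Theorem 2 removes it for all proper learners and bounded losses. We use bagging (Breiman 1996), which Larsen (2023) showed to be optimal for realizable binary classification, and the exponential weights of the Bayesian bootstrap (Rubin 1981).

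## 3 Robust Learning over Multiple Domains

Let $\mathcal W$ be a set of models and let $\ell(W,z)\in[0,1]$ be the loss of $W$ on an example $z$. We assume nothing else except measurability. Write $f_D(W)=E_{z\sim D}\,\ell(W,z)$.

**Definition 1.** An $(m,\epsilon)$-learner is a possibly randomized map $A$ from $m$ examples to $\mathcal W$ such that, for every distribution $D$,
$$E_{S\sim D^m}\, f_D(A(S))\le \inf_{W\in\mathcal W}f_D(W)+\epsilon .$$

This is the usual notion of learning in the general setting (Shalev-Shwartz et al. 2010). The learner is *proper*, since its output lies in $\mathcal W$, and *distribution-free*.

We may request independent examples from any of $K\ge2$ unknown domains $D_1,\dots,D_K$. Let $f_k=f_{D_k}$. For $\mathbf p$ in the simplex $\Delta$, let $\mathcal L(\mathbf p,W)=\sum_kp_kf_k(W)$. The benchmark is
$$\mathrm{OPT}=\max_{\mathbf p\in\Delta}\inf_W\mathcal L(\mathbf p,W)\ \le\ \inf_W\max_kf_k(W).$$

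Besides the adversarial distribution $\mathbf p_t$, we maintain its records $u_{t,k}=\max_{s\le t}p_{s,k}$. Given losses $\hat{\mathbf f}^t\in[0,1]^K$, let $q_k=p_{t,k}\exp(\eta\hat f^t_k)/Z_t$ be the ordinary multiplicative update, where $Z_t$ normalizes $\mathbf q$. We then set
$$p_{t+1,k}=\min\Big\{\lambda_tq_k,\ \frac{\lambda_tq_k+u_{t,k}}2\Big\},\qquad u_{t+1,k}=\max\{u_{t,k},\,p_{t+1,k}\}.\tag{1}$$
Here $\lambda_t\in[1,2]$ is the unique value for which $\mathbf p_{t+1}\in\Delta$. A weight that would pass its record thus keeps only half of the overshoot.

For a data set $S$, let $B(S)$ be the random model obtained by running $A$ on $m$ examples drawn uniformly with replacement from $S$.

---

**Algorithm 1** Robust Learning by Resampling

**Input:** an $(m,\epsilon)$-learner $A$ and $\delta\in(0,1)$.

Set $\Lambda=\ln(3K/\delta)$, $T=\lceil\Lambda/\epsilon^2\rceil$, $\eta=\epsilon\ln K/\Lambda$, and
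$$n=\big\lceil 80m+164\,\epsilon^{-2}\big(K\ln(9/\epsilon)+\ln(3/\delta)\big)\big\rceil .$$
Start with $\mathbf p_1=\mathbf u_1=(1/K,\dots,1/K)$ and empty lists $S_1,\dots,S_K$.

**For** $t=1,\dots,T$:

1. Round each entry of $\mathbf p_t$ up or down to a multiple of $1/\lceil K/\epsilon\rceil$, obtaining $\tilde{\mathbf p}_t\in\Delta$.
2. Draw $s$ uniformly from $\{n,\dots,2n-1\}$ and $(c_1,\dots,c_K)\sim\mathrm{Multinomial}(s,\tilde{\mathbf p}_t)$.
3. Whenever $|S_k|<c_k$, extend $S_k$ to length $c_k$ with new examples from $D_k$.
4. Let $S$ consist of the first $c_k$ entries of each $S_k$, and draw $W_t=B(S)$.
5. Let $\hat f_k^t$ be the loss of $W_t$ on one new example from $D_k$, which is then discarded.
6. Apply Eqn. 1. Leave the loop if $\|\mathbf u_{t+1}\|_1\ge1+8\ln K$.

**Return** the uniform mixture of $W_1,\dots,W_\tau$, where $\tau$ is the last iteration executed.

---

Our main result follows. All proofs are in the appendix.

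**Theorem 1.** *Let $A$ be any $(m,\epsilon)$-learner with $\epsilon\in(0,1)$. Algorithm 1 calls $A$ at most $\lceil\epsilon^{-2}\ln(3K/\delta)\rceil$ times. With probability at least $1-\delta$, it satisfies*
$$\max_k\frac1\tau\sum_{t=1}^\tau f_k(W_t)\le\mathrm{OPT}+15\epsilon$$
*and the total number of examples it draws is*
$$O\Big(m\log K+\frac K{\epsilon^2}\Big(\log K\log\frac2\epsilon+\log\frac1\delta\Big)\Big).$$

**Remark.** A mixture is necessary in general, since returning one member of a VC class can require $\Omega(dK/\epsilon^2)$ examples (Zhang et al. 2024). If $\mathcal W$ and the loss are convex, the single averaged model has the same guarantee. The reduction also preserves polynomial running time.

### 3.1 Damped Adversarial Distribution

Domain $k$ needs $O(nu_{t,k})$ stored examples, up to a logarithmic additive term. We therefore have to control $\|\mathbf u_t\|_1$. The update in Eqn. 1 puts this quantity into the regret bound with a negative sign.

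**Lemma 1.** *For every sequence of losses in $[0,1]^K$, every $\tau$ and every $k$,*
$$\sum_{t\le\tau}\big(\hat f^t_k-\mathbf p_t^\top\hat{\mathbf f}^t\big)\le\frac{2\ln K-\frac12(\|\mathbf u_{\tau+1}\|_1-1)}{\eta}+\frac{\eta\tau}8 .$$

So either the records sum to $O(\log K)$ throughout, or the regret becomes so negative that the algorithm may stop.

### 3.2 Reuse without Uniform Convergence

The harder issue is that $\mathbf p_t$ depends on the stored examples, while Definition 1 concerns only a fixed distribution. We resolve it by showing that $B$ is far more reliable than $A$ promises to be.

Fix arbitrary examples $S=(z_1,\dots,z_N)$ and define the optimal weighted loss
$$V(\mathbf x)=\inf_{W\in\mathcal W}\sum_{j=1}^Nx_j\,\ell(W,z_j).$$
The mere existence of a learner limits how far random reweighting can lower this value.

**Lemma 2.** *Suppose an $(m,\epsilon)$-learner exists and $N\ge\max\{80m,164/\epsilon\}$. If $\mathbf G$ has independent exponential entries of mean one, then $E\,V(\mathbf G)\ge V(\mathbf 1)-4\epsilon N$.*

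The proof hides $\mathbf G$ from the learner and lets it sample with probabilities proportional to $\mathbf G$. Its guarantee forces it to recover nearly all of the gain $V(\mathbf 1)-E\,V(\mathbf G)$. On the other hand, its sample reveals so little about $\mathbf G$ that no rule can recover more than half of that gain. Hence the gain is small.

Let $S^{-j}$ be $S$ without $z_j$. From now on, losses and risks of $B(\cdot)$ are averaged over the internal randomness of $B$.

**Theorem 2.** *For every $(m,\epsilon)$-learner and every data set of size $N\ge\max\{80m,164/\epsilon\}$,*
$$\frac1N\sum_{j=1}^N\ell(B(S^{-j}),z_j)\le\inf_{W\in\mathcal W}\frac1N\sum_{j=1}^N\ell(W,z_j)+8\epsilon.\tag{2}$$

Eqn. 2 has no exceptional data sets, and this yields exponential concentration.

**Lemma 3.** *Let $n\ge\max\{80m,164/\epsilon\}$, let $z_1,\dots,z_{2n}$ be independent draws from $D$, and let*
$$R=\frac1n\sum_{s=n}^{2n-1}f_D(B(z_1,\dots,z_s))-\inf_Wf_D(W).$$
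*For every $\sigma$-field $\mathcal G$ and every $x>0$,*
$$\Pr\big(E[R\mid\mathcal G]>8\epsilon+x\big)\le e^{-nx^2/8}.$$

The failure probability is small enough for a union bound over every rounded weight vector, which proves Theorem 1. There is also a consequence for ordinary learning.

**Corollary 1.** *Given any $(m,\epsilon)$-learner with $\epsilon\in(0,1)$, one can find a single $W\in\mathcal W$ with $f_D(W)\le\inf f_D+20\epsilon$, with probability at least $1-\delta$, from*
$$O\big(m+\epsilon^{-2}\log(2/\delta)\big)$$
*examples and $O(\log(2/\delta))$ calls to the learner.*

**Remark.** Classical confidence boosting has $m\log(1/\delta)$ in place of $m$. The additive dependence familiar from VC classes therefore holds for every problem covered by Definition 1.

### 3.3 Limits of the Reduction

Call an algorithm *successful* if, with probability at least $7/8$, it returns a distribution over $\mathcal W$ whose worst-domain risk is at most $\inf_W\max_kf_k(W)+15\epsilon$. The next two bounds apply to all adaptive algorithms with a fixed sample budget, whether or not they use $A$.

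**Theorem 3.** *There are constants $c,m_0>0$ with the following property. For all $K\ge2$, $\epsilon\le1/200$ and $m\ge m_0$, some problem has an $(m,\epsilon)$-learner, yet any algorithm that is successful on all $K$-tuples of domains needs at least $cm\ln K$ examples.*

Logarithmic lower bounds on the overhead go back to Blum et al. (2017). We give a proof because we need $m$ to be arbitrarily large relative to $K$ and $1/\epsilon$. For the additive term, Haghtalab et al. (2022) give the lower bound $\Omega(K\epsilon^{-2}\log(\min\{d,K\}/\delta))$ for VC dimension $d$. That term of Theorem 1 is thus within $O(\log(2/\epsilon))$ of the worst case.

The reduction of Chen et al. (2017) needs accuracy only on mixtures of the domains, whereas Lemma 2 invokes the learner on artificial distributions. This extra requirement cannot be dropped.

**Theorem 4.** *Let $120<K\le2/\epsilon$ and $m\ge\ln K$. There are a problem, a family of $K$-tuples of domains, and a proper rule using $m$ examples such that:*

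*(a) the rule has expected excess risk at most $\epsilon$ on every mixture of every tuple;*

*(b) any algorithm that is successful on the family needs at least $mK/(240\ln K)$ examples.*

Finally, an *improper* learner competes with $\mathcal W$ but outputs models from a larger class, with losses still in $[0,1]$.

**Proposition 1.** *(a) Theorems 1 and 2 hold for improper learners once $m$ is replaced by $m/\epsilon$ in the definition of $n$, the sample bound and the condition on $N$.*

*(b) For $\epsilon\le1/20$, some problem has an improper $(m,\epsilon)$-learner, yet for each $N\le m/(200\epsilon)$ no rule satisfies Eqn. 2 on all data sets of size $N$.*

Thus properness cannot be removed from Theorem 2. Even without it, the overhead of robust learning falls from $\epsilon^{-2}\log K$ to $\epsilon^{-1}\log K$.

## 4 Conclusion

Every properly learnable problem with a bounded loss can be learned robustly over $K$ domains. The price is a factor $\log K$ in training data, which is optimal, plus $\tilde O(K/\epsilon^2)$ further examples. The result transfers a given learning guarantee and does not supply one for heuristics such as SGD on deep networks. We leave open whether the factor $\log(1/\epsilon)$ in the additive term is needed, and what the exact overhead is for improper learners.

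## Appendix

We repeatedly use Hoeffding's lemma: if $X$ lies in an interval of length $b$, then $Ee^{\theta(X-EX)}\le e^{\theta^2b^2/8}$.

### Proof of Lemma 1

The sum of the minima in Eqn. 1 is continuous and strictly increasing in $\lambda_t$. It is at most $1$ at $\lambda_t=1$ and at least $1$ at $\lambda_t=2$, so $\lambda_t$ is well defined.

If $\lambda_tq_k\le u_{t,k}$, then $p_{t+1,k}=\lambda_tq_k$ and the record is unchanged. Otherwise $p_{t+1,k}=u_{t+1,k}$ and $\lambda_tq_k=2u_{t+1,k}-u_{t,k}$. Since $2-1/x\le x$ for $x>0$, both cases give
$$\lambda_tq_k=p_{t+1,k}+u_{t+1,k}-u_{t,k},\qquad \lambda_tq_k\le p_{t+1,k}\,\frac{u_{t+1,k}}{u_{t,k}}.$$
Summing the identity over $k$ shows that $\lambda_t-1=\|\mathbf u_{t+1}\|_1-\|\mathbf u_t\|_1$. Taking logarithms in the inequality and summing over $t$ gives
$$\sum_{t\le\tau}\big(\ln\lambda_t+\eta\hat f_k^t-\ln Z_t\big)\le\ln(Kp_{\tau+1,k})+\ln(Ku_{\tau+1,k})\le2\ln K.$$
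To finish, use $\ln\lambda_t\ge(\lambda_t-1)/2$ on $[1,2]$ and the Hoeffding bound $\ln Z_t\le\eta\,\mathbf p_t^\top\hat{\mathbf f}^t+\eta^2/8$. ∎

### Proof of Lemma 2

Write $\boldsymbol\ell(W)=(\ell(W,z_j))_{j\le N}$ and $a=1/40$. The function $V$ is concave and Lipschitz.

We use the standard criterion for the convex order (Shaked and Shanthikumar 2007, Section 3.A). If $EX=EG$ and $E(X-x)_+\le E(G-x)_+$ for all $x$, then $E\phi(X)\ge E\phi(G)$ for every concave $\phi$. Applying it to one coordinate at a time gives the following.

**Comparison.** *Suppose the entries of $\mathbf X$ are independent and nonnegative, have mean one, and satisfy $E(X_j-x)_+\le e^{-x}$ for all $x\ge0$. Then $E\,V(\mathbf X)\ge E\,V(\mathbf G)$.*

*Step 1: the learner's guarantee.* Given $\mathbf G$, draw independent counts $c_j\sim\mathrm{Poisson}(aG_j)$ and let $M=\sum_jc_j$. List $c_j$ copies of each index $j$ in uniformly random order. Given $\mathbf G$ and $M$, this list is an i.i.d. sample from $\mathbf G/\|\mathbf G\|_1$.

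If $M\ge m$, let $W$ be the output of $A$ on the first $m$ listed examples. Otherwise let $W$ be a fixed model. Definition 1 gives
$$E\langle\mathbf G,\boldsymbol\ell(W)\rangle\le E\,V(\mathbf G)+\epsilon N+E\big[\|\mathbf G\|_1\mathbb 1\{M<m\}\big].\tag{3}$$

Marginally, the $c_j$ are independent geometric variables with $\Pr(c_j\ge i)=41^{-i}$, mean $a$ and variance $a(1+a)$. The posterior density of $G_j$ is proportional to $g^{c_j}e^{-(1+a)g}$, so
$$\bar G_j:=E[G_j\mid\mathbf c]=\frac{1+c_j}{1+a}.$$

Since $m\le aN/2$, Chebyshev's inequality gives $\Pr(M<m)\le4(1+a)/(aN)=164/N\le\epsilon$. On this event, $\|\bar{\mathbf G}\|_1=(N+M)/(1+a)\le N$. The last term of Eqn. 3 is therefore at most $\epsilon N$.

Given $\mathbf c$, the model $W$ is independent of $\mathbf G$, and it belongs to $\mathcal W$. Hence
$$E\,V(\bar{\mathbf G})\le E\langle\bar{\mathbf G},\boldsymbol\ell(W)\rangle=E\langle\mathbf G,\boldsymbol\ell(W)\rangle\le E\,V(\mathbf G)+2\epsilon N.\tag{4}$$

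*Step 2: contraction.* Let $\mathbf Y=2\bar{\mathbf G}-\mathbf 1$. Each $Y_j$ has mean one and takes the value $y_i=(39+80i)/41$ when $c_j=i$.

For $0\le x\le y_0$, we have $E(Y_j-x)_+=1-x\le e^{-x}$. For $y_i\le x\le y_{i+1}$, we have $x\le2i+3$, and
$$E(Y_j-x)_+\le\frac{80}{41}\sum_{l>i}41^{-l}=2\cdot41^{-(i+1)}\le e^{-2i-3}\le e^{-x},$$
because $2e^3<41$. The comparison gives $E\,V(\mathbf Y)\ge E\,V(\mathbf G)$. By concavity,
$$E\,V(\bar{\mathbf G})\ge\tfrac12V(\mathbf 1)+\tfrac12E\,V(\mathbf Y)\ge\tfrac12V(\mathbf 1)+\tfrac12E\,V(\mathbf G).$$
Combining this with Eqn. 4 proves the lemma. ∎

### Proof of Theorem 2

Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,N\}$, and let $W=A(z_{i_1},\dots,z_{i_m})$. By Definition 1,
$$E\langle\mathbf 1,\boldsymbol\ell(W)\rangle\le V(\mathbf 1)+\epsilon N.\tag{5}$$

Draw $M\sim\mathrm{Poisson}(aN)$ independently, with $a=1/40$. Let $I_j$ indicate that $j\notin\{i_1,\dots,i_M\}$. The $I_j$ are independent Bernoulli variables with mean $\pi=e^{-a}$.

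The variable $X_j=1+\pi-I_j$ is nonnegative and has mean one. The quantity $E(X_j-x)_+$ equals $1-x$ for $x\le\pi$, is at most $1-\pi\le e^{-2}$ for $\pi\le x\le2$, and vanishes for $x\ge2$. The comparison and Lemma 2 therefore give
$$E\langle\mathbf X,\boldsymbol\ell(W)\rangle\ge E\,V(\mathbf X)\ge V(\mathbf 1)-4\epsilon N.$$
Since $\mathbf I=(1+\pi)\mathbf 1-\mathbf X$, Eqn. 5 yields
$$E\langle\mathbf I,\boldsymbol\ell(W)\rangle\le\pi V(\mathbf 1)+6\epsilon N.$$

Given $I_j=1$ and $M\ge m$, the indices $i_1,\dots,i_m$ are independent and uniform on the indices other than $j$. Under this conditioning, $W$ has the law of $B(S^{-j})$. Chebyshev's inequality gives $\Pr(M<m)\le160/N\le\epsilon$, so
$$E[I_j\,\ell(W,z_j)]\ge\pi\,\ell(B(S^{-j}),z_j)-\epsilon .$$
Summing over $j$, we obtain $\sum_j\ell(B(S^{-j}),z_j)\le V(\mathbf 1)+7\epsilon N/\pi$. Finally, $7/\pi<8$. ∎

### Proof of Lemma 3

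Fix $W^*\in\mathcal W$, and let $R^*$ be $R$ with $f_D(W^*)$ in place of the infimum. For $n\le s<2n$, define
$$\xi_s=\ell(B(z_1,\dots,z_s),z_{s+1})-\ell(W^*,z_{s+1})\in[-1,1].$$

We have $\sum_sE[\xi_s\mid z_1,\dots,z_s]=nR^*$. Applying Hoeffding's lemma successively gives, for $\theta>0$,
$$E\exp\Big(2\theta\Big(nR^*-\sum_s\xi_s\Big)\Big)\le e^{2n\theta^2}.$$

Next, let $\mathcal F_s$ be generated by the multiset $\{z_1,\dots,z_s\}$ and the sequence $z_{s+1},\dots,z_{2n}$. These $\sigma$-fields decrease with $s$. The law of $B(S)$ does not depend on the order of $S$, so $\xi_s$ is $\mathcal F_s$-measurable.

Given $\mathcal F_{s+1}$, the example $z_{s+1}$ is a uniformly random member of the multiset of the first $s+1$ examples. Eqn. 2 thus gives $E[\xi_s\mid\mathcal F_{s+1}]\le8\epsilon$. Hoeffding's lemma in reverse time yields
$$E\exp\Big(2\theta\Big(\sum_s\xi_s-8\epsilon n\Big)\Big)\le e^{2n\theta^2}.$$

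By the Cauchy–Schwarz inequality, $Ee^{\theta n(R^*-8\epsilon)}\le e^{2n\theta^2}$. Letting $f_D(W^*)$ tend to the infimum gives the same bound for $R$. Jensen's inequality extends it to $E[R\mid\mathcal G]$. Markov's inequality with $\theta=x/4$ completes the proof. ∎

### Proof of Theorem 1

View each $S_k$ as a prefix of an infinite i.i.d. list from $D_k$, and let $\mathcal G$ be generated by these $K$ lists. The algorithm's coins and the examples in Step 5 are independent of $\mathcal G$.

*All rounded weights are served well.* Let $Q=\lceil K/\epsilon\rceil$. The grid in Step 1 has at most $\binom{Q+K}K\le(9/\epsilon)^K$ points.

Fix a grid point $\mathbf p$. Draw $2n$ independent domain indices from $\mathbf p$, and for each one read the next entry of that domain's list, starting from the beginning. Unconditionally, the resulting sequence is i.i.d. from $\sum_kp_kD_k$. Let $R_{\mathbf p}$ be the corresponding variable in Lemma 3. By that lemma with $x=\epsilon$ and the choice of $n$, with probability at least $1-\delta/3$,
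$$E[R_{\mathbf p}\mid\mathcal G]\le9\epsilon\quad\text{for every grid point }\mathbf p.\tag{6}$$

Condition on lists that satisfy Eqn. 6. Let $E_t$ denote expectation given the lists and the iterations before $t$. Steps 2–4 use new coins and generate exactly the mixture whose excess risk is $E[R_{\mathbf p}\mid\mathcal G]$ at $\mathbf p=\tilde{\mathbf p}_t$. Hence $E_t\,\mathcal L(\tilde{\mathbf p}_t,W_t)\le\mathrm{OPT}+9\epsilon$. Since $\|\mathbf p_t-\tilde{\mathbf p}_t\|_1\le\epsilon$ and risks lie in $[0,1]$,
$$E_t\,\mathcal L(\mathbf p_t,W_t)\le v:=\mathrm{OPT}+9.5\epsilon .$$

*Accuracy.* Fix $k$ and let
$$X_t=f_k(W_t)-\hat f^t_k+\mathbf p_t^\top\hat{\mathbf f}^t-v.$$
Then $E_tX_t\le0$, and $X_t$ lies in an interval of length $3$. By Hoeffding's lemma, $E_te^{\epsilon X_t/2}\le e^{9\epsilon^2/32}$, so $\exp\big(\frac\epsilon2\sum_{s\le t}(X_s-\epsilon)\big)$ is a supermartingale.

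Apply optional stopping at $\tau\le T$, Markov's inequality, and a union bound over $k$. With probability at least $1-\delta/3$, every $k$ satisfies $\sum_{t\le\tau}X_t\le\epsilon\tau+2\Lambda/\epsilon$. Adding Lemma 1, and using $\Lambda/\epsilon=\ln K/\eta$ and $\eta\le\epsilon$, we get
$$\sum_{t\le\tau}f_k(W_t)\le\tau\Big(v+\frac98\epsilon\Big)+\frac{4\ln K-\frac12(\|\mathbf u_{\tau+1}\|_1-1)}\eta .$$
If Step 6 ended the loop, the last term is nonpositive. Otherwise $\tau=T$, and the term is at most $4\Lambda/\epsilon\le4\epsilon\tau$. In both cases the average risk is at most $\mathrm{OPT}+15\epsilon$.

*Sample size.* We have $\tilde p_{t,k}\le p_{t,k}+1/K\le2u_{t,k}$. Given $s$ and the past, the count $c_k$ at iteration $t$ is binomial with mean $\mu\le4nu_{t,k}$, so $Ee^{c_k}\le e^{2\mu}$. With probability at least $1-\delta/3$, all counts therefore satisfy
$$c_k\le8nu_{t,k}+\ln(3KT/\delta).$$
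The records are nondecreasing and $\|\mathbf u_\tau\|_1<1+8\ln K$. Including Step 5, the number of examples is at most
$$8n(1+8\ln K)+K\ln(3KT/\delta)+KT.$$
Substituting $n$ and $T$ gives the stated bound. ∎

### Proof of Corollary 1

Take $n=\lceil80m+164\epsilon^{-2}\ln(3/\delta)\rceil$ and draw $2n$ examples. By Lemma 3, $R\le9\epsilon$ with probability at least $1-\delta/3$.

From these examples, draw $r=\lceil\log_2(3/\delta)\rceil$ independent models $B(z_1,\dots,z_s)$, each with its own uniform $s\in\{n,\dots,2n-1\}$. Excess risk is nonnegative, so each model has excess risk at most $18\epsilon$ with probability at least $1/2$. At least one does, except with probability $\delta/3$.

A further $\lceil\epsilon^{-2}\ln(6r/\delta)\rceil$ examples estimate all $r$ risks within $\epsilon$, except with probability $\delta/3$. Return the model with the smallest estimate. ∎

### Proof of Theorem 3

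Examples are triples $(x,b,y)\in\mathbb R^d\times\mathbb R\times\{\pm1\}$, and $\mathcal W=\mathbb R^d$. The loss is $200\epsilon$ times the error indicator $\mathbb 1\{y(b-\langle x,W\rangle)\le0\}$.

These indicators have VC dimension at most $d+1$. Empirical risk minimization therefore has expected excess error $O(\sqrt{(d+1)/m})$ (Vershynin 2018, Chapter 8). It is an $(m,\epsilon)$-learner when $d=\lfloor c'm\rfloor$ for a small absolute constant $c'$.

*The instance.* Assign the ranks $1,\dots,K$ to the domains by a uniformly random permutation. Draw independent standard Gaussian vectors $g_1,\dots,g_K$, and set $w_r=\sum_{i\le r}\theta^ig_i$. The domain of rank $r$ draws a standard Gaussian $x$ and an independent uniform sign $y$, and sets
$$b=\langle x,w_r\rangle+y\,\theta^{r+1/2}.$$
Call this experiment $P$. Fix a successful algorithm with budget $N$, and let $\theta\to0$ with everything else fixed. The expected worst-domain error of $w_K$ is $o(1)$.

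*Indistinguishability.* Define $P_j$ in the same way, except that every domain of rank at least $j$ uses $b=\langle x,w_j\rangle$. Stop the run just before it would receive a $(d+1)$-st example from those domains. We claim that the joint laws of the ranks and the stopped run under $P$ and $P_j$ are at total variation distance $o(1)$.

Fix the ranks and a request sequence of length at most $N+1$ with at most $d$ requests to ranks $\ge j$. Condition on all $x$, all $y$, and all $g_i$ with $i\ne j$. The answers from lower ranks agree in the two experiments.

Let $X$ be the matrix whose rows are the other requests' vectors $x$. For these requests, the vector of values $\theta^{-j}(b-\langle x,w_{j-1}\rangle)$ equals $Xg_j$ under $P_j$. Under $P$ it equals $Xg_j$ plus a fixed shift of size $O(\sqrt\theta)$. Almost surely $X$ has full row rank, so the distance between these Gaussians tends to zero.

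Bounded convergence removes the conditioning. Summing over the finitely many request sequences proves the claim for adaptive runs, including runs extended by one test example.

*The last rank must be sampled.* Let $n_r$ be the number of examples drawn from rank $r$. If $n_K<d$, test the output on one more example of rank $K$. Under $P_K$, its label is independent of everything else, so the error probability is at least $1/2$.

Under $P$, the expected error on rank $K$ is thus at least $\frac12\Pr(n_K<d)-o(1)$. Success bounds it by $15/200+1/8+o(1)=1/5+o(1)$. Hence $\Pr(n_K\ge d)\ge1/2$ for small $\theta$.

*Every rank contributes.* Under $P_j$, given the domains of rank below $j$, the run is independent of the order of the other $K-j+1$ domains. In expectation, a fraction $1/(K-j+1)$ of the stopped run's requests to those domains goes to rank $j$. By the claim, under $P$,
$$E\,n_j\ge\frac{E\min\{d,\sum_{r\ge j}n_r\}}{K-j+1}-o(1)\ge\frac d{2(K-j+1)}-o(1).$$
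Summing over $j$ and letting $\theta\to0$ gives $N\ge(d/2)\ln K$. ∎

### Proof of Theorem 4

Let $\gamma=\epsilon K/2\le1$, $\rho=(\ln K)/m$ and $L=32(mK+1)$. An instance is specified by functions $\phi_0,\dots,\phi_K:[L]\to[L]$. An example from domain $k$ contains:

- the index $k$;
- a uniform $x\in[L]$ and the values $\phi_0(x),\dots,\phi_K(x)$;
- independently with probability $\rho$, a *hint* $(j,\phi_j)$ with $j$ uniform on $\{1,\dots,K\}$.

A model is a pair $(j,\phi)$ with $0\le j\le K$ and $\phi:[L]\to[L]$. Its loss is $\gamma$ if $j=k$ or if $\phi(x)$ differs from the listed value $\phi_j(x)$, and is $0$ otherwise. The model $(0,\phi_0)$ has zero risk on all domains.

(a) The rule returns the first hint it sees, or an arbitrary model if there is none. On any mixture, its expected risk is at most $\gamma/K+\gamma(1-\rho)^m\le2\gamma/K=\epsilon$.

(b) Draw the functions independently and uniformly. Suppose the budget is $N<mK/(240\ln K)$. By Markov's inequality, with probability at least $3/4$ the algorithm sees fewer than $K/60$ hints.

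Let $\beta$ be the probability, over $(j,\phi)$ drawn from the output and a new $x$, that $j$ was never hinted and $\phi(x)=\phi_j(x)$. An unhinted function remains uniform at every unseen $x$, so $E\beta\le(N+1)/L\le1/32$. Hence $\beta\le1/4$ with probability at least $7/8$.

Both events hold with probability at least $5/8$. There are then two cases.

- If unhinted indices carry at least half of the output's mass, every domain has risk at least $\gamma/4>15\epsilon$.
- Otherwise some hinted index $j$ has mass greater than $30/K$, and domain $j$ has risk greater than $30\gamma/K=15\epsilon$.

The algorithm is therefore unsuccessful on some instance. ∎

### Proof of Proposition 1

(a) Eqn. 5 holds for improper learners. When $N\ge m/\epsilon$, each index is missed by all $m$ draws with probability $(1-1/N)^m\ge1-\epsilon$. Since losses are nonnegative,
$$(1-\epsilon)\sum_j\ell(B(S^{-j}),z_j)\le V(\mathbf 1)+\epsilon N.$$
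The sum is at most $N$, so Eqn. 2 holds with $2\epsilon$ in place of $8\epsilon$. The proofs of Lemma 3 and Theorem 1 use no other guarantee of $A$.

(b) Examples are positive integers. Let $N_0=\lfloor m/(200\epsilon)\rfloor$. The class $\mathcal W$ consists of sets of at most $N_0$ integers, with loss $1-10\epsilon\,\mathbb 1\{z\in W\}$. The larger class adds a second kind of model: sets of at most $m$ integers, with loss $1-\mathbb 1\{z\in W\}$. The learner returns its sample as a model of the second kind.

A point of mass $q\ge20\epsilon/m$ is sampled with probability at least $mq/(1+mq)\ge10\epsilon$. Such points contribute nothing positive to the expected excess risk over any $W\in\mathcal W$, and neither do points outside $W$. The remaining points of $W$ contribute at most $N_0\cdot(20\epsilon/m)\cdot10\epsilon\le\epsilon$.

Now draw $N\le N_0$ examples independently and uniformly from $[L]$. Every rule has expected leave-one-out loss at least $1-\max\{N_0,m\}/L$. Some $W\in\mathcal W$ has empirical loss $1-10\epsilon$. For large $L$, Eqn. 2 therefore fails on some data set. ∎
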